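# Bayesian Semiparametric Regression without a Variance Bound: Adaptive Rates and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior of Pelenis (2012) for the regression $\mathbb E[y|x]=h(x,\theta)$, in which the error density is a kernel stick-breaking mixture of mean-zero pairs of normals. The consistency theorem of that paper confines the prior to densities with variance below a fixed bound, and gives no rate. We remove this restriction.

Covariates lie in $[0,1]^d$, and $h$ satisfies Lipschitz and identification conditions. The prior satisfies explicit tail conditions: the law of the component means decays like $\exp(-t^\kappa)$, and that of the component scales like $\exp(-\sigma^{-r})$ near zero. Put $D=d+1+r$. For light-tailed error densities with locally $\beta$-Hölder logarithm, the posterior of the conditional density contracts adaptively at the Hellinger rate $n^{-\beta/(2\beta+D)}$, up to logarithms. If $2\beta\kappa>D$, the posterior of $\theta$ contracts at a polynomial rate. If $2\beta\kappa<D$, there is a linear regression in the same class for which the posterior of a slope converges to a wrong value along a subsequence. The case of equality is left open.

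A single prior with thinner tails attains the rate $n^{-\beta/(2\beta+d+1)+o(1)}$ for both objects and every $\beta$. It is also consistent at bounded error densities that have an $L^1$ Hölder modulus and a bounded conditional moment of some order above one.

**Keywords:** conditional moment restriction, kernel stick-breaking process, posterior contraction rate, posterior inconsistency

**JEL Classification:** C11, C14

## 1 Introduction

A regression model that restricts only the conditional mean allows the spread and shape of the errors to change with the covariates. A likelihood for such a model delivers the coefficients and a predictive distribution together. Pelenis (2012) constructed one by mixing mean-zero pairs of normal densities with the kernel stick-breaking weights of Dunson and Park (2008); the journal version is Pelenis (2014). Theorem 3 and Corollary 1 of the 2012 paper show that the posterior is consistent for $\theta$ and weakly consistent for the error density. They require a fixed bound on the conditional variance of every density in the support of the prior. The user must therefore know a bound on the true variance, and priors with independent normal or inverse gamma draws for the component parameters are excluded. In this paper we determine what happens without the bound.

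Much is known about conditional densities with an unrestricted mean. Norets and Pelenis (2014) prove weak and strong consistency for kernel stick-breaking mixtures, and Pati, Dunson and Tokdar (2013) treat weights built from Gaussian processes. Adaptive rates are obtained by Norets and Pati (2017) for finite mixtures with a common scale, and by Norets and Stenborg Petterson (2026) for polynomial series. Such results do not control $\theta$, because the mean is not continuous in total variation (Bahadur and Savage, 1956).

Efficient inference on $\theta$ has been justified for other posteriors. Norets (2015) uses a normal working likelihood, Chib, Shin and Simoni (2022) use a tilted empirical likelihood, and Walker (2024) treats $\theta$ as a minimum distance functional of an unrestricted conditional density. Their Bernstein–von Mises theorems say more about $\theta$ than our rates do. They do not cover a nonparametric prior on densities that obey the moment restriction.

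Our first contribution is a contraction theorem for the unrestricted prior, covering both the conditional density and $\theta$ when the errors are smooth and light-tailed. To our knowledge these are the first rates for this model, and the first for stick-breaking mixtures with the Gaussian kernel of Dunson and Park. Component-specific scales can slow the density rate, as in the upper bounds of Canale and De Blasi (2017). In the regime where $\theta$ is consistently estimated, we prove that our density exponent is exact.

The second contribution is a threshold for consistency of $\theta$ that links the smoothness of the errors, the number of covariates and the prior. A distant component of small weight can satisfy the mean restriction at a wrong $\theta$. The posterior prefers that $\theta$ if its residual density is cheaper to approximate. Inconsistency for a location parameter goes back to Diaconis and Freedman (1986). The mechanism here is different, since it relies on the dependence of the residual density on the covariates. It operates under beta and normal priors on the component parameters at every finite degree of smoothness.

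The third contribution is one prior that is consistent at every degree of smoothness. It also accommodates errors with infinite variance and densities with jumps, under a mild integrated continuity condition.

Section 2 describes the model and the prior. Section 3 states the results, and Section 4 applies them to three base measures. All proofs are in the Appendix.

## 2 Restricted Moment Model

The data $(Y_n,X_n)$ are $n$ independent copies of $(y,x)$, where $x$ has an arbitrary law $Q$ on $\mathcal X=[0,1]^d$, $d\ge1$, and
$$y=h(x,\theta_0)+\epsilon,\qquad \mathbb E[\epsilon|x]=0 .$$
The error has conditional density $f_0$. Write $p_0(y|x)=f_0(y-h(x,\theta_0)|x)$, and let $P_0$ be the true law. Conditional densities are compared by
$$d_H^2(p,p_0)=\iint(\sqrt p-\sqrt{p_0})^2\,dy\,dQ .$$
The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

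**Assumption 1.** The parameter set $\Theta$ is open in a Euclidean space, and for all $\theta,\theta'\in\Theta$,
$$\sup_x|h(x,\theta)-h(x,\theta')|\le C\|\theta-\theta'\|,\qquad \int|h(x,\theta)-h(x,\theta_0)|\,dQ\ge c\|\theta-\theta_0\| .$$

The second inequality is the identification condition of Pelenis (2012, Corollary 1). Both hold in a linear regression without collinearity.

### 2.1 Finite Mixtures

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density in the relevant dimension, and let $\phi=\phi_1$. We index the kernel of Pelenis (2012) by its two means $-a$ and $b$. For $\xi=(a,b,\sigma_1,\sigma_2)\in(0,\infty)^4$,
$$f_2(\epsilon;\xi)=\frac b{a+b}\phi_{\sigma_1}(\epsilon+a)+\frac a{a+b}\phi_{\sigma_2}(\epsilon-b).$$
This density has mean zero. A *finite mixture with bandwidth $\tau$* is a function
$$F(\epsilon|x)=\sum_{j=1}^Nt_j(x)f_2(\epsilon;\xi_j),\qquad t_j(x)=\alpha_j\phi_\tau(x-\bar x_j),\qquad \alpha_j\ge0 .\tag{1}$$
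The centres $\bar x_j$ lie in $\mathcal X_1=[-\delta_0,1+\delta_0]^d$, with $\delta_0$ fixed below. The total weight is $t=\sum_jt_j$. The normalized function $F/t$ is a smoothly mixing regression with linear logit weights.

### 2.2 Infinite Mixtures

The model is $p(y|x)=f(y-h(x,\theta)|x)$, where
$$f(\epsilon|x)=\sum_{j\ge1}w_j(x)f_2(\epsilon;\xi_j),\qquad w_j=u_j\prod_{l<j}(1-u_l),\qquad u_j(x)=V_je^{-\varphi|x-\Gamma_j|^2}.\tag{2}$$
Under the prior $\Pi$, the variables $\theta,\varphi,V_j,\Gamma_j,\xi_j$ are independent, with $\Gamma_j\sim H$ and $\xi_j\sim G_0$. The prior is not conditioned on any event and does not depend on $n$.

For $\kappa\in[0,\infty]$ define
$$\Psi(s)=\begin{cases}\log(2+s),&\kappa=0,\\ s^\kappa,&0<\kappa<\infty,\\ \exp\{\log^2(1+s)\},&\kappa=\infty.\end{cases}$$

**Assumption 2.** The following hold for some $\kappa\in[0,\infty]$ and $r\in[0,\infty)$.

1. The prior of $\theta$ has a positive continuous density and a finite moment of some positive order.
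2. The $V_j$ have beta laws with parameters in a compact subset of $(0,\infty)^2$. The law $H$ is supported on a cube whose interior contains $\mathcal X$, and its density there is bounded away from zero and infinity.
3. For $s\ge1$, $\Pi(\varphi>s)\le C\exp(-cs^{d/2})$, and the density of $\varphi$ at $s$ is at least $c\exp(-Cs^{(d+1)/2})$.
4. For $s\ge1$ and $l=1,2$,
$$G_0(a\vee b>s)\le Ce^{-c\Psi(s)},\quad G_0(\sigma_l>s)\le Cs^{-c},\quad G_0(\sigma_l<1/s)\le Cs^{-c}e^{-cs^r}.$$
The density of $G_0$ is at least
$$c\prod_{s\in(a,b,\sigma_1,\sigma_2)}(s\wedge s^{-1})^C\ \exp\big[-C\{(a\wedge b)^C+\Psi(a\vee b)+\sigma_1^{-r}+\sigma_2^{-r}\}\big].$$

Part 3 holds if $\varphi^{d/2}$ has a gamma law, the choice of van der Vaart and van Zanten (2009) for Gaussian processes. When $d\le2$ it also holds if $\varphi$ has a gamma law. Section 4 gives examples for part 4.

Fix $\delta_0\le1/2$ so that $[-2\delta_0,1+2\delta_0]^d$ lies in the support of $H$, and put
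$$D=d+1+r,\qquad L=(\log n)^2 .$$
A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over the objects under discussion. Statements involving $n$ are for $n$ large.

## 3 Consistency Properties

We use a conditional version of the smoothness classes of Kruijer, Rousseau and van der Vaart (2010). For $\beta>0$, say that $f_0\in\mathcal F_\beta$ if it extends to a positive function on $\mathbb R\times\mathbb R^d$ such that:

- each $f_0(\cdot|x)$ is a density with mean zero, and $f_0(\epsilon|x)\le C\exp(-c|\epsilon|^c)$;
- the $\beta$-Hölder norm of $\log f_0$ on the unit ball around $(\epsilon,x)$ is at most $C(1+|\epsilon|)^C$.

The Hölder norm bounds the derivatives of orders $0$ to $k=\lceil\beta\rceil-1$, together with the $(\beta-k)$-Hölder constants of those of order $k$.

We begin with approximation by finite mixtures whose components all have mean zero.

**Theorem 1.** *Let $f_0\in\mathcal F_\beta$ and $\tau=n^{-\nu}$ with $0<\nu<1$. There is a finite mixture (1) with $N\le\tau^{-d-1}L^C$, all scales equal to $\tau$, $a_j,b_j\in[e^{-L},L^C]$ and $t\le3$ on $\mathbb R^d$, such that*
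$$\sup_{x\in\mathcal X}\int\big(|F-f_0|-\tau^\beta L^Cf_0\big)_+\,d\epsilon\quad\text{is negligible.}$$

The next theorem transfers a finite mixture to the stick-breaking prior, using only a power of $\log n$ sticks per component.

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix $\theta_*\in\Theta$, and let $1/n\le\tau\le L^{-2}$. Let $F$ be a finite mixture with $N\le n^C$, $a_j,b_j\in[e^{-L},n]$ and scales in $[1/n,n^3]$. Suppose that $t\le8$ on $\mathbb R^d$ and $t\ge1/2$ on $\mathcal X$. Then there is a set $B$ of parameters with*
$$-\log\Pi(B)\le L^C\Big[\tau^{-d-1}+\sum_{j\le N}\big\{1+\sigma_{j1}^{-r}+\sigma_{j2}^{-r}+(a_j\wedge b_j)^C+\Psi(a_j\vee b_j)\big\}\Big]$$
*on which $\sup_{x\in\mathcal X}\|p(\cdot|x)-F(\cdot-h(x,\theta_*)|x)/t(x)\|_1$ is negligible.*

As in Theorem 2 of Pelenis (2012), we repeat a finite list of sticks. That proof makes the sticks so short that their interaction can be ignored, which takes polynomially many repetitions to reach polynomial accuracy. We cancel the interaction by solving a nonlinear deconvolution equation.

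**Theorem 3.** *Let Assumptions 1 and 2 hold and let $f_0\in\mathcal F_\beta$. There is a sequence $\ell_n$, equal to a power of $\log n$ if $\kappa<\infty$ and of order $n^{o(1)}$ if $\kappa=\infty$, for which the following hold almost surely.*

*(a) $\Pi\big(d_H(p,p_0)>\ell_nn^{-\beta/(2\beta+D)}\mid Y_n,X_n\big)\to0$.*

*(b) If $2\beta\kappa>D$, then*
$$\Pi\Big(\|\theta-\theta_0\|>\ell_n\,n^{-\min\{\beta,\;2\beta-D/\kappa\}/(2\beta+D)}\ \Big|\ Y_n,X_n\Big)\to0,$$
*and $\Pi(d_H(f,f_0)>\delta\mid Y_n,X_n)\to0$ for every $\delta>0$.*

To see where the condition in (b) comes from, let $\eta_n$ be the density rate. The posterior excludes component means beyond about $(n\eta_n^2)^{1/\kappa}$, and it allows a distant component a weight of about $\eta_n^2$. Such a component can shift the mean by $\eta_n^2(n\eta_n^2)^{1/\kappa}$, which vanishes when $2\beta\kappa>D$. The next result shows that the shift does occur when the inequality is reversed.

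**Theorem 4.** *Let Assumption 2 hold and let $Q$ be uniform. Let $h(x,\theta)=\sum_{i=1}^d\theta^{(i)}x_i$, with or without an added intercept, and let $\Theta$ be the whole space. Fix $\theta_0$ and $\beta>0$.*

*(a) If $2\beta\kappa<D$, there are $f_0\in\mathcal F_\beta$, $\rho>0$ and nonrandom $n_k\to\infty$ such that, almost surely, for every $\delta>0$,*
$$\Pi\big(|\theta^{(1)}-(\theta_0^{(1)}-\rho)|<\delta\mid Y_{n_k},X_{n_k}\big)\to1 .$$

*(b) If $2\beta\kappa>D$ and $\beta'>\beta$, there are $f_0\in\mathcal F_\beta$ and nonrandom $n_k\to\infty$ such that, almost surely,*
$$\Pi\big(d_H(p,p_0)\le n_k^{-\beta'/(2\beta+D)}\mid Y_{n_k},X_{n_k}\big)\to0 .$$

Theorems 3(b) and 4(a) together give the threshold.

**Corollary 1.** *In the setting of Theorem 4, suppose that $2\beta\kappa\ne D$. The posterior of $\theta$ is consistent at every $f_0\in\mathcal F_\beta$ if and only if $2\beta\kappa>d+1+r$.*

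The density in Theorem 4(a) is continuous and lies between $\phi/2$ and $3\phi/2$. It therefore meets all the conditions on the data generating process in Corollary 1 of Pelenis (2012). For no finite $\kappa$ can the variance bound simply be deleted from that corollary. For $\kappa=\infty$, a small amount of regularity is enough.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\kappa=\infty$. Suppose that for some $\alpha\in(0,1]$, all $x,x'\in\mathcal X$ and all $s\in\mathbb R$,*
$$f_0\le C,\qquad\int|\epsilon|^{1+\alpha}f_0(\epsilon|x)\,d\epsilon\le C,\qquad\int|f_0(\epsilon+s|x')-f_0(\epsilon|x)|\,d\epsilon\le C(|s|+|x-x'|)^\alpha .$$
*Then $\Pi(\|\theta-\theta_0\|+d_H(f,f_0)>\delta\mid Y_n,X_n)\to0$ almost surely, for every $\delta>0$.*

These conditions and those of Pelenis (2012) are not nested. They allow infinite variance, jumps and bounded support, but they require a bounded density and a quantitative modulus of continuity. We do not claim that the rate for $\theta$ in Theorem 3 is optimal, and we prove no Bernstein–von Mises theorem.

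## 4 Examples

**Beta and normal priors.** The kernel can also be written as
$$\pi\phi_{\sigma_1}(\epsilon-\mu)+(1-\pi)\phi_{\sigma_2}\big(\epsilon+\mu\pi/(1-\pi)\big).$$
Take $\pi$ beta, $\mu$ centred normal, and the two precisions gamma with a common law, all independent. The larger absolute mean is at most $|\mu|/(1-\pi)$, so it has a polynomial tail. The branch on which $|\mu|=a\wedge b$ gives the lower bound in Assumption 2.4. Thus $\kappa=0$ and $r=2$. By Theorem 4, for every $\beta$ the posterior of $\theta$ is inconsistent somewhere in $\mathcal F_\beta$, although the conditional density of $y$ is estimated consistently.

**The base measure in the simulations of Pelenis (2012).** There the normal prior is placed on the signed length $\pm(a^2+b^2)^{1/2}$, with a beta prior on $\pi$ and gamma priors on the precisions. Used in (2), this base measure has $\kappa=r=2$. Consistency on $\mathcal F_\beta$ holds for $\beta>(d+3)/4$ and fails, in the setting of Theorem 4, for $\beta<(d+3)/4$. With one covariate the threshold is $\beta=1$.

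**One prior for all degrees of smoothness.** Take $a,b$ with density proportional to $\exp[-\exp\{\log^2(1+s)\}]$ and $\sigma_1,\sigma_2$ half-Cauchy, all independent. Then $\kappa=\infty$ and $r=0$, so Theorem 5 applies. Theorem 3 gives the rate $n^{-\beta/(2\beta+d+1)+o(1)}$ for $p$ and for $\theta$, for every $\beta>0$. This is the usual minimax exponent for a $\beta$-smooth density in $d+1$ variables.

## 5 Appendix

### 5.1 Proofs of the Approximation Results

We use Richter's theorem (Richter, 1957; see also Bayer and Teichmann, 2006). It states that, given a finite measure and $N$ integrable real functions, some nonnegative measure with at most $N$ atoms gives these functions the same integrals.

The first lemma combines moment matching, as in Ghosal and van der Vaart (2007), with the two-point decomposition of a centred measure familiar from Skorokhod embedding. Lemma 1 of Pelenis (2012) is a finite decomposition of this kind.

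**Lemma 1.** *Let $1/n\le\tau\le1$ and $\sigma>0$. Let $g_v$, $v\in\mathcal X_1$, be a measurable family of measures with mass at most $2$ and mean zero. Suppose that they are carried by a Borel set $\mathcal A\subset\mathbb R\setminus\{0\}$ that is covered by $M$ intervals of length $\sigma$. Then there is a finite mixture with $N\le M\tau^{-d}L^C$, scales $\sigma$, and $-a_j,b_j\in\mathcal A$, such that*
$$\sup_{x\in\mathbb R^d}\Big\|F(\cdot|x)-\int_{\mathcal X_1}\!\int\phi_\tau(x-v)\phi_\sigma(\cdot-\mu)\,g_v(d\mu)\,dv\Big\|_1$$
*is negligible. In particular $t\le\sup_vg_v(\mathbb R)+o(1)$ on $\mathbb R^d$.*

*Proof.* Put $m(v)=\int\mu_+\,dg_v=\int\mu_-\,dg_v$. On triples $(v,a,b)$ with $a,b>0$ consider the measure
$$(a+b)\,g_v(-da)\,g_v(db)\,dv/m(v),$$
taken to be zero where $g_v=0$. Split each triple into mass $b/(a+b)$ at $(-a,v)$ and mass $a/(a+b)$ at $(b,v)$. The split measure is $g_v(d\mu)\,dv$.

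Partition $\mathcal A\times\mathcal X_1$ into at most $CM\tau^{-d}$ cells of diameter at most $1/3$ in the coordinates $(\mu/\sigma,v/\tau)$. Apply Richter's theorem to the functions $\{bP(-a,v)+aP(b,v)\}/(a+b)$, where $P$ is the indicator of a cell times a monomial of degree at most $L$. We obtain a measure on at most $M\tau^{-d}L^C$ triples, and it defines $F$. Its split measure has the same moments up to degree $L$ on each cell as $g_v(d\mu)\,dv$.

The map $(\mu,v)\mapsto\phi_\tau(x-v)\phi_\sigma(\cdot-\mu)$ is entire with values in $L^1$. Its norm is at most $C\tau^{-d}$ when the imaginary part of $(\mu/\sigma,v/\tau)$ has length at most one. By Cauchy's estimate along complex lines, it is within $C\tau^{-d}3^{-L}$ of a Taylor polynomial of degree $\lfloor L\rfloor$ on each cell. The polynomial terms cancel, and both split measures have bounded mass. ∎

The second lemma uses the iterated correction of Rousseau (2010) and Kruijer et al. (2010). This correction preserves the mean restriction.

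**Lemma 2.** *Let $\sigma,\tau\in[1/n,L^{-2}]$ and $0<\eta\le1$. Let $f>0$ be a function on $\mathbb R\times\mathbb R^d$, possibly depending on $n$, with $\int f\,d\epsilon\le1$, $\int\epsilon f\,d\epsilon=0$ and $f\le C\exp(-c|\epsilon|^c)$. Let $E$ be a sufficiently large fixed power of $L$.*

*Suppose that there are a fixed integer $q$ and a fixed $\gamma>0$ such that the following holds uniformly over $|\epsilon|\le E$ and $x$. We have $f(\epsilon,x)\ge\exp(-L^C)$, and for $u=(u_0,u')$ with $|u|\le n^\gamma$ the ratio $\Phi(u)=f(\epsilon+\sigma u_0,x+\tau u')/f(\epsilon,x)$ satisfies*
$$\Phi(u)=1+o(1),\qquad|\Phi(u)-P_{\epsilon,x}(u)|\le\eta(1+|u|)^q,\tag{3}$$
*where $P_{\epsilon,x}$ is a polynomial of degree at most $q$.*

*Then there is a finite mixture with $N\le\sigma^{-1}\tau^{-d}L^C$, scales $\sigma$, $a_j,b_j\in[e^{-L},E]$ and $t\le3$, for which $\sup_{x\in\mathcal X}\int(|F-f|-C\eta f)_+\,d\epsilon$ is negligible.*

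*Proof.* Let $S$ be convolution with $\phi_\sigma\otimes\phi_\tau$, and put $g=\sum_{k=0}^q(1-S)^kf$. Then $f-Sg=(1-S)^{q+1}f$. The operator $1-S$ annihilates constants and lowers the degree of any other polynomial, so $(1-S)^{q+1}$ annihilates $P_{\epsilon,x}$.

By (3), the coefficients of $P_{\epsilon,x}$ are bounded. Displacements with $|u|>n^\gamma$ therefore contribute $O(\exp(-cn^{2\gamma}))$ to these convolutions, which is a negligible multiple of $f$ on $|\epsilon|\le E$. On that set (3) gives
$$g=(1+o(1))f>0,\qquad |Sg-f|\le(C\eta+\text{negligible})f .$$

The function $g$ is a fixed linear combination of $f,Sf,\dots,S^qf$. Hence it is bounded and has mean zero in $\epsilon$ at every $x$. Also, $|g|$, $|Sg|$ and $f$ have negligible integrals against $1+|\epsilon|$ over $|\epsilon|>E$.

Restrict $g(\cdot,v)$ to $\mathcal A=\{e^{-L}\le|\mu|\le E\}$, and restore mean zero by a point mass at $E$ or $-E$. This is a negligible change in total variation, and it gives nonnegative measures $g_v$ of mass at most $2$. For $x\in\mathcal X$, the mass of $\phi_\tau(x-\cdot)$ outside $\mathcal X_1$ is negligible. Lemma 1 now gives an $F$ at negligible $L^1$ distance from $Sg$, uniformly on $\mathcal X$. ∎

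*Proof.* (Theorem 1)

Take $\sigma=\tau$ and $\gamma=\nu/2$. Let $|\epsilon|\le E$ and $|u|\le n^\gamma$. The increment of $\log f_0$ over the displacement $\tau u$ is a polynomial in $\tau u$ of degree below $\beta$, plus $O(L^C|\tau u|^\beta)$. The polynomial has no constant term, and its coefficients are $O(L^C)$. Since $|\tau u|\le n^{-\nu/2}$, the increment is $o(1)$. Expanding its exponential and keeping the terms of degree below $\beta$ gives (3), with $q=\lceil\beta\rceil$ and $\eta=\tau^\beta L^C$. Apply Lemma 2. ∎

The next lemma writes a slowly varying function as minus the logarithm of a stick-breaking product. Its linear step is the classical inversion of Gaussian smoothing by an imaginary Gaussian shift. Put $K(u)=\exp(-u\cdot u/2)$ and $c_L=(2\pi)^{-d/2}L^{-d}$.

**Lemma 3.** *Let $\lambda$ be holomorphic on $\{z\in\mathbb C^d:|\operatorname{Im}z|<L^3\}$, with values in $[e^{-L},1]$ on $\mathbb R^d$. Suppose that $|\lambda(z)-\lambda(x)|\le\lambda(x)/10$ whenever $x$ is real and $|z-x|<L^3$. Then there is a function $v$ on $\mathbb R^d$ with $0<v\le2c_L\lambda$ such that*
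$$\sup_{x\in\mathbb R^d}\Big|\lambda(x)+\sum_{\Gamma\in L^{-1}\mathbb Z^d}\log\{1-v(\Gamma)K(x-\Gamma)\}\Big|\quad\text{is negligible.}$$

*Proof.* Let $Z,Z'$ be independent standard normal vectors. Put $\lambda_0=c_L\lambda$ and $\vartheta(s)=-\log(1-s)-s$. For complex $|s|\le1/2$ we have $|\vartheta(s)|\le|s|^2$ and $|\vartheta'(s)|\le2|s|$. Define
$$\mathcal Nv(z)=(2\pi)^{-d/2}\!\int\vartheta\big(v(z+u)K(u)\big)\,du,\qquad\mathcal Bg(z)=\mathbb E\big[g(z+iZ')1\{|Z'|\le L\}\big].$$
Set $v_0=0$ and $v_{k+1}=\mathcal B(\lambda_0-\mathcal Nv_k)$ for $k\le\lceil L\rceil$. The function $v_k$ is defined on $\Omega_k=\{|\operatorname{Im}z|<L^3-kL\}$.

We claim that for $k\ge1$ it is holomorphic and satisfies
$$|v_k(z)-\lambda_0(\operatorname{Re}z)|\le\lambda_0(\operatorname{Re}z)/2 .\tag{4}$$
Since $\lambda\ge e^{-L}$, we have $\mathbb E\lambda(x+Z)\le1.1\lambda(x)+\mathbb P(|Z|\ge L^3)\le2\lambda(x)$. Thus the bound $|v_k|\le2\lambda_0(\operatorname{Re}\cdot)$ implies $|\mathcal Nv_k|\le8c_L\lambda_0(\operatorname{Re}\cdot)$. It follows that, with $x=\operatorname{Re}z$,
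$$|v_{k+1}(z)-\lambda_0(x)|\le\{1/10+8c_L+\mathbb P(|Z'|>L)\}\lambda_0(x).$$
This proves (4) by induction. Both operators preserve holomorphy and the symmetry $g(\bar z)=\overline{g(z)}$, so $v_k$ is real on $\mathbb R^d$.

The bound on $\vartheta'$ gives
$$\sup_{\Omega_{k+1}}|v_{k+1}-v_k|\le\sup_{\Omega_k}|\mathcal Nv_k-\mathcal Nv_{k-1}|\le4c_L\sup_{\Omega_k}|v_k-v_{k-1}| .$$
Take $k=\lceil L\rceil$, $v=v_{k+1}$ and $g=\lambda_0-\mathcal Nv_k$. Then $\mathcal Nv-\mathcal Nv_k$ is negligible.

Restricted to the event $|Z|^2+|Z'|^2\le L^2$, the law of $Z+iZ'$ is invariant under multiplication by unit complex numbers. The complement of this event has negligible probability. The mean value property therefore shows that $\mathbb Ev(x+Z)-g(x)$ is negligible. Hence
$$-(2\pi)^{-d/2}\!\int\log\{1-v(x+u)K(u)\}\,du=\mathbb Ev(x+Z)+\mathcal Nv(x)=\lambda_0(x)+\text{negligible}.$$

The integrand is holomorphic for $|\operatorname{Im}u|\le1$, and is bounded there by $Ce^{-|\operatorname{Re}u|^2/2}$. A contour shift bounds its Fourier transform at frequency $\omega$ by $Ce^{-|\omega|}$. By Poisson summation, its sum over any translate of $L^{-1}\mathbb Z^d$ equals $L^d$ times its integral, up to $O(L^de^{-2\pi L})$. This proves the lemma. ∎

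The weights in (2) are the law of the first success in independent trials with probabilities $u_j(x)$. By coupling, two finite sequences $(u_j)$ and $(u_j')$ give weights, including the unassigned remainder, at $\ell^1$ distance at most
$$2\sum_j|u_j-u_j'| .\tag{5}$$

*Proof.* (Theorem 2)

Put $\tilde t_j=t_j/32$ and $T_j=\sum_{l\le j}\tilde t_l$, so that $T_j\le1/4$. Define
$$\lambda_j=e^{-L}+\log\frac{1-T_{j-1}}{1-T_j}=e^{-L}+\int_0^1\frac{\tilde t_j}{1-T_{j-1}-u\tilde t_j}\,du .$$
On $\mathbb R^d$ we have $\tilde t_j\le\lambda_j-e^{-L}\le2\tilde t_j$.

Let $s=\tau L^{-5}$, let $x$ be real, and let $|z-x|<sL^3$. If $|x-\bar x_j|\le\tau L$, the exponent of $\tilde t_j$ changes by $O(1/L)$ between $x$ and $z$. Otherwise both values have modulus at most $e^{-L^2/3}$. In either case
$$|\tilde t_j(z)-\tilde t_j(x)|\le C\tilde t_j(x)/L+2e^{-L^2/3}.$$
Since $N\le n^C$, the denominator in the integral changes by $o(1)$. Thus $\lambda_j$ satisfies the hypotheses of Lemma 3 when lengths are measured in units of $s$.

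*Construction of the sticks.* Set $\varphi_*=1/(2s^2)$. Lemma 3 gives sticks on a lattice of spacing $s/L$ for which $\prod(1-u_l)$ equals $e^{-\lambda_j}$ up to a negligible error. Delete the sticks farther than $\tau L$ from $\bar x_j$. They have $V\le4c_Le^{-L}$, so their total effect is $O(e^{-L})$. At most $CL^{7d}$ sticks remain, all within $1/L$ of $\mathcal X_1$. Give each of them the atom $\xi_j$, and call them block $j$.

Up to a negligible error, block $j$ leaves the fraction $(1-T_j)/(1-T_{j-1})$ of the mass that reaches it. Blocks $1,\dots,N$ in sequence therefore give weight $\tilde t_j$ to $\xi_j$ and leave $1-T_N$, which is at most $63/64$ on $\mathcal X$. Repeat the sequence $\lceil L\rceil$ times. By (5) and a geometric sum, the total weight of $\xi_j$ is $t_j/t$ up to a negligible error, and the remainder is negligible.

*Prior mass.* Put $\delta=e^{-3L}$. Define $B$ by the following requirements, leaving all later sticks free:

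- $\theta$ is within $\delta$ of $\theta_*$, and each constructed $\Gamma$ is within $\delta$ of its value above;
- $\varphi$, and each constructed $V$ and scale, exceeds its value above by at most $\delta$;
- each constructed $a$ and $b$ is below its value above by at most $\delta$.

On $B$, each $u_l$ changes by at most $C(1+\varphi_*)\delta$. Each proportion $a/(a+b)$ changes by at most $Ce^L\delta$, and each normal density by at most $Cn\delta$ in $L^1$. By (5), the total change is negligible. Multiplying the lower bounds in Assumption 2 gives the bound on $\Pi(B)$. ∎

### 5.2 Proofs of the Contraction Results

We follow the scheme of Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000). Write $\Lambda_n=\prod_{i\le n}(p/p_0)(y_i|x_i)$. All exceptional probabilities below are summable in $n$, so the resulting bounds hold eventually, almost surely. By Markov's inequality, any measurable set $\mathcal A$ of parameters satisfies
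$$\int_{\mathcal A}\Lambda_n\,d\Pi\le n^2\,\Pi(\mathcal A)\quad\text{with probability at least }1-n^{-2}.\tag{6}$$

**Lemma 4.** *Let $n\eta^2\ge L$. Suppose that $d_H(p,p_0)\le\eta$ and $P_0(p<n^{-5}p_0)\le Cn^{-3}$ on a set $B$. Then, with probability at least $1-Cn^{-2}$,*
$$\int\Lambda_n\,d\Pi\ge\tfrac12\Pi(B)\exp(-26n\eta^2\log n).$$

*Proof.* Fix $p\in B$. Put $s=\sqrt{p/p_0}$, $U=(s-1)\wedge1$ and $W=U-10U^2\log n$. Checking the ranges $[n^{-5/2},1/2]$, $[1/2,2]$ and $[2,\infty)$ shows that $\log s\ge W$ whenever $s\ge n^{-5/2}$.

We have $P_0U^2\le\eta^2$ and $P_0U\ge P_0(s-1)-P_0(s-1)^2\ge-3\eta^2/2$. Therefore
$$P_0W\ge-12\eta^2\log n,\qquad|W|\le11\log n,\qquad P_0W^2\le121\eta^2\log^2n .$$
By Bernstein's inequality, $\sum_iW_i\ge-13n\eta^2\log n$ except with probability $e^{-cn\eta^2}$. Thus $\Lambda_n\ge\exp(-26n\eta^2\log n)$ except with probability $Cn^{-2}$. By Fubini's theorem and Markov's inequality, the probability that this fails on half the prior mass of $B$ is at most $2Cn^{-2}$. ∎

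Our sieve keeps only the sticks that can affect the density, whatever their indices. The testing step uses the square root argument of Walker (2004). For an index set $I$, let $w_j^I$ be the weights obtained after deleting all sticks outside $I$.

**Lemma 5.** *Let $L\le m\le n$ and $J=mL^{d+2}$. There are an index set $I$, depending only on $(\varphi,V,\Gamma)$, and a set $\mathcal S_m$ with $\Pi(\mathcal S_m^c)\le Ce^{-m}$, with the following properties.*

1. *On $\mathcal S_m$, $|I|\le J$, and $\Psi(a_j\vee b_j)\le Cm$ for $j\in I$.*
2. *On $\mathcal S_m$, $\sup_{\mathcal X}\{\sum_{j\notin I}w_j+\sum_{j\in I}|w_j-w_j^I|\}$ is negligible.*
3. *Let $n\eta^2\ge mL^{d+4}$, and let $\mathcal A\subset\mathcal S_m$ be a measurable set on which $d_H(p,p_0)\ge\eta$. Then $\int_{\mathcal A}\Lambda_n\,d\Pi\le e^{-n\eta^2/10}$ with probability at least $1-e^{-n\eta^2/20}$.*

*Proof.* Outside a set of prior probability $Ce^{-m}$ we have $\varphi^{d/2}\le Cm$ and $\|\theta\|\le e^{Cm}$. Fix such a $\varphi$. Divide $\mathcal X$ into $k^d\le Cm$ equal cubes, where $k=\lceil\sqrt\varphi\rceil$.

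Call stick $j$ a *hit* for a cube if $\Gamma_j$ lies in the cube and $V_j\ge1/2$. Then $u_j\ge e^{-d}/2$ on that cube. A cube is *open* at time $j$ if it has fewer than $\lceil L\rceil$ hits among the earlier sticks. Put $j\in I$ if $\Gamma_j$ is within $L/\sqrt\varphi$ of a cube that is open at time $j$.

*Size of $I$.* Condition on the past, and suppose that $k'\ge1$ cubes are open. The next stick hits an open cube with probability at least $ck'k^{-d}$. It belongs to $I$ with probability at most $Ck'k^{-d}L^d$; this is trivial if $\varphi\le1$, and follows from a volume bound otherwise. So each successive member of $I$ hits an open cube with conditional probability at least $cL^{-d}$. There are at most $CmL$ such hits in total. Comparison with a binomial variable of mean at least $cmL^2$ gives $\Pi(|I|>J\mid\varphi)\le e^{-m}$.

*Part 2.* The number of hits of a given cube by time $n^3$ is a sum of independent indicators with mean at least $cn^2$. Hence all cubes are closed by then, except with probability $e^{-m}$. Fix $x$. Every stick outside $I$ that arrives before the cube of $x$ closes has $u_j(x)\le e^{-L^2}$. The first $\lceil L\rceil$ hits of that cube belong to $I$. In the representation by independent trials, the first success therefore lies in $I$ except with probability
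$$n^3e^{-L^2}+(1-e^{-d}/2)^L .$$
When it lies in $I$, it is also the first success within $I$. This proves part 2.

*Atoms.* Given $I$, the atoms are independent with law $G_0$. A union bound gives the second claim of part 1 outside probability $Ce^{-m}$. The quantity
$$|\xi|_*=\log(2+a\vee b)+|\log\sigma_1|+|\log\sigma_2|$$
has a finite exponential moment of some order. Thus $\sum_{j\in I}|\xi_j|_*\le CJ$ outside probability $e^{-J}$. Let $\mathcal S_m$ be the set on which all the bounds obtained so far hold.

*Part 3.* Partition $\mathcal S_m$ first by $|I|$ and by the ordered list of integers $k_j=\lceil|\xi_j|_*\rceil$, $j\in I$. There are at most $e^{CJ}$ possibilities. For a large constant $C_1$, then use grids with the following meshes:

- $n^{-C_1}$ for $\varphi$, and for $V_j$, $\Gamma_j$ and $a_j/(a_j+b_j)$, $j\in I$;
- $n^{-C_1}e^{-k_j}$ for the two means and two scales of component $j\in I$;
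- $n^{-C_1}e^{-C_1J}$ for $\theta$.

The logarithm of the number of cells is at most $C(J\log n+\sum k_j)\le mL^{d+3}$. By part 2 and (5), each cell has $L^1$ diameter at most $n^{-2}$, and hence Hellinger diameter at most $1/n\le\eta/2$.

Let $\mathcal A'$ be the intersection of $\mathcal A$ with a cell. Hellinger balls are convex, so every mixture over $\mathcal A'$ is at distance at least $\eta/2$ from $p_0$. The integral $\int_{\mathcal A'}\Lambda_n\,d\Pi$ equals $\Pi(\mathcal A')$ times a product of ratios of predictive densities to $p_0$, and each predictive density is such a mixture. Successive conditioning gives
$$\mathbb E\Big(\int_{\mathcal A'}\Lambda_n\,d\Pi\Big)^{1/2}\le(1-\eta^2/8)^n .$$
Summing over the cells bounds $\mathbb E(\int_{\mathcal A}\Lambda_n\,d\Pi)^{1/2}$ by $e^{-n\eta^2/10}$. Markov's inequality completes the proof. ∎

Lemma 5 and (6) have the following consequence. If $\int\Lambda_n\,d\Pi\ge e^{-m/2}$ eventually, almost surely, then
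$$\Pi\big(\mathcal S_m\cap\{n\,d_H^2(p,p_0)\le mL^{d+4}\}\mid Y_n,X_n\big)\to1\quad\text{almost surely.}\tag{7}$$

The next lemma takes the place of the variance bound. Put
$$M_1(R)=\sup_x\mathbb E\big[|\epsilon|1\{|\epsilon|>R\}\,\big|\,x\big],\qquad M_2(R)=\sup_x\mathbb E[\epsilon^2\wedge R^2\,|\,x].$$

**Lemma 6.** *Suppose that $\sup_x\mathbb E[|\epsilon|\,|x]<\infty$ and that $R$ exceeds a sufficiently large constant. If the components with $a_j\vee b_j>R$ have total weight at most $1/n$ at every $x\in\mathcal X$, then*
$$\|\theta-\theta_0\|\wedge1\le C\big\{M_2(R)^{1/2}d_H(p,p_0)+R\,d_H^2(p,p_0)+M_1(R)+R/n\big\}.$$

*Proof.* Fix $x$. Let $d_x$ be the Hellinger distance at $x$, and let $\mathbb E_p$ and $\mathbb E_0$ be the conditional expectations under $p$ and $p_0$. Put $\Delta=h(x,\theta)-h(x,\theta_0)$ and $\tilde\epsilon=y-h(x,\theta)=\epsilon-\Delta$.

If $\Delta<-2R$, the event $\{\tilde\epsilon>R\}$ has probability at least $3/4$ under $p_0$ and at most $1/2+1/n$ under $p$. Hence $d_x\ge c$. The same conclusion holds if $\Delta>2R$.

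Now let $|\Delta|\le2R$, and let $\psi$ be the projection onto $[-4R,4R]$. For standard normal $Z$,
$$|\mathbb E\psi(\mu+\sigma Z)-\mu|=\int_0^{|\mu|}\mathbb P(|s+\sigma Z|>4R)\,ds\le|\mu|\,\mathbb P(|\mu+\sigma Z|>4R).$$
Each component $f_2$ has mean zero, so summing over the components gives
$$|\mathbb E_p\psi(\tilde\epsilon)|\le R\,\mathbb E_p1\{|\tilde\epsilon|>4R\}+4R/n\le2Rd_x^2+M_1(R)+4R/n .$$
The last step uses $p\le2p_0+2(\sqrt p-\sqrt{p_0})^2$.

The function $g=\psi(\epsilon-\Delta)+\Delta$ has the sign of $\epsilon$, satisfies $|g|\le|\epsilon|\wedge6R$, and equals $\epsilon$ when $|\epsilon|\le2R$. Thus $|\mathbb E_0g|\le M_1(R)$. The identity $p-p_0=2\sqrt{p_0}(\sqrt p-\sqrt{p_0})+(\sqrt p-\sqrt{p_0})^2$ gives
$$|\mathbb E_pg-\mathbb E_0g|\le12M_2(R)^{1/2}d_x+6Rd_x^2 .$$
Since $\Delta=\mathbb E_pg-\mathbb E_p\psi(\tilde\epsilon)$, in all cases
$$|\Delta|\wedge1\le C\{M_2(R)^{1/2}d_x+Rd_x^2+M_1(R)+R/n\}.$$
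Integrate with respect to $Q$. Assumption 1 gives $|\Delta|\wedge1\ge|\Delta|/(1\vee C\|\theta-\theta_0\|)$, and therefore $\int(|\Delta|\wedge1)\,dQ\ge c(\|\theta-\theta_0\|\wedge1)$. ∎

*Proof.* (Theorem 3)

Take $\tau=n^{-1/(2\beta+D)}$, so that $n\tau^{2\beta}=\tau^{-D}$. The mixture of Theorem 1 has $t=1+O(\tau^\beta L^C)$ on $\mathcal X$. Theorem 2 with $\theta_*=\theta_0$ gives a set $B$ with
$$-\log\Pi(B)\le\tau^{-D}L^C\Psi(L^C).$$
On $B$ the quantity $\iota=\iint(|p-p_0|-\eta p_0)_+\,dy\,dQ$ is negligible, for some $\eta=\tau^\beta L^C$.

Splitting according to whether $|p-p_0|\le2\eta p_0$ gives $d_H^2(p,p_0)\le4\eta^2+2\iota$. Also $P_0(p<p_0/2)\le4\iota$. By Lemma 4, eventually
$$\int\Lambda_n\,d\Pi\ge e^{-m/2},\qquad m=\tau^{-D}L^C\Psi(L^C).\tag{8}$$
The factor $\Psi(L^C)$ is at most a power of $\log n$ if $\kappa<\infty$, and is $n^{o(1)}$ if $\kappa=\infty$. Part (a) follows from (7).

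For (b), Lemma 5 allows us to apply Lemma 6 on $\mathcal S_m$ with $R=\Psi^{-1}(Cm)$. Here $M_2(R)$ is bounded and $M_1(R)$ is negligible. On the set in (7),
$$\|\theta-\theta_0\|\wedge1\le L^C\{(m/n)^{1/2}+Rm/n\}.$$
We have $R=(Cm)^{1/\kappa}$ for finite $\kappa$ and $R=n^{o(1)}$ for $\kappa=\infty$. This gives the stated rate.

Finally, $d_H(f,f_0)$ is at most $d_H(p,p_0)$ plus the distance between $f_0$ and its translate by $h(x,\theta)-h(x,\theta_0)$. The latter distance tends to zero as $\theta\to\theta_0$, by continuity of translation in $L^2$ and dominated convergence. ∎

*Proof.* (Theorem 5)

Define $\bar R$ by $\Psi(\bar R)=n$, and put $R=\bar R^{1/(1+\alpha/2)}$. Both numbers are $n^{o(1)}$ and exceed every power of $L$. Moreover $\Psi(R)\le n^{1-c}$.

Extend $f_0$ to $\mathcal X_1$ by projecting $x$ onto $\mathcal X$. Restrict $f_0(\cdot|v)$ to $e^{-L}\le|\epsilon|\le R$, and restore mean zero by a point mass at $R$ or $-R$. By the moment condition, the change in total variation is $O(R^{-1-\alpha})$. Apply Lemma 1 with $\sigma=\tau=R^{-(1+\alpha)/\alpha}$. By the modulus condition, the resulting mixture is within $CR^{-1-\alpha}$ of $f_0$ in $L^1$, uniformly on $\mathcal X$. Add to it the mixture that Lemma 1 gives for the same $\tau$, for $\sigma=n^3$, and for masses $1/(2n)$ at $\pm1$.

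The sum has at most $R^C$ components. Theorem 2 gives a set $B$ with $-\log\Pi(B)\le R^C\Psi(R)\le n^{1-c}$, on which $d_H^2(p,p_0)\le CR^{-1-\alpha}$. On $|\epsilon|\le n^3$, each $p\in B$ is at least $cn^{-4}$ minus a function of negligible integral. Since $f_0$ is bounded and $P_0(|\epsilon|>n^3)\le Cn^{-3}$, we get $P_0(p<n^{-5}p_0)\le Cn^{-3}$.

By Lemma 4, (7) holds with $m=nR^{-1-\alpha}L=o(n)$. On the set in (7), the components in $I$ have $a_j\vee b_j\le\bar R$, and
$$\bar R\,d_H^2(p,p_0)\le R^{-\alpha/2}L^{d+5}\to0 .$$
Also $M_2(\bar R)\le C\bar R$ and $M_1(\bar R)\to0$. Lemma 6 gives consistency for $\theta$. Consistency for $f$ follows as in the previous proof. ∎

### 5.3 Proof of the Lower Bounds

Throughout this subsection we work in the setting of Theorem 4. For $\omega\ge1$ put
$$c_\omega(\epsilon,s)=\cos\{\omega(\epsilon+s)\}-e^{-\omega^2/2}\{\cos\omega s-e^{1/2}\omega\sin\omega s\,\sin\epsilon\}.$$
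The identities $\int\phi\cos\omega\epsilon=e^{-\omega^2/2}$ and $\int\epsilon\phi\sin\omega\epsilon=\omega e^{-\omega^2/2}$ give $\int\phi\,c_\omega\,d\epsilon=\int\epsilon\phi\,c_\omega\,d\epsilon=0$.

Fix $\nu\in(0,1/D)$, a small $\rho>0$, and integers with $n_{k+1}\ge\exp(n_k)$. Define
$$f_0(\epsilon|x)=\phi(\epsilon)\Big\{1+\sum_{k\ge1}A_kc_{\omega_k}(\epsilon,\rho x_1)\Big\},\qquad\omega_k=n_k^\nu,\qquad A_k=\frac{\omega_k^{-\beta}}{\log\omega_k}.\tag{9}$$
The $k$th summand has $\beta$-Hölder norm at most $C/\log\omega_k$. Take $n_1$ so large that these norms sum to at most $1/2$. Then $f_0\in\mathcal F_\beta$ and $\phi/2\le f_0\le3\phi/2$.

Let $\theta_*$ be $\theta_0$ with its first slope lowered by $\rho$, and put $\tilde y=y-h(x,\theta_*)=\epsilon+\rho x_1$. From now on $n=n_k$, $\omega=\omega_k$ and $A=A_k$. The later terms of (9) are negligible, and the earlier terms have frequencies at most $\log n$. Hence the true density of $\tilde y$ given $x$ is, up to a negligible $L^1$ error,
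$$g_0(\tilde y,x)+A\,\phi(\tilde y-\rho x_1)\cos\omega\tilde y,\qquad\text{where }\ \|\partial_{\tilde y}^qg_0(\cdot,x)\|_1\le C_qL^q\ \text{ for every }q.\tag{10}$$
At $\theta_*$, the phase of the oscillation in the residual density does not move with $x$. The next lemma shows that the oscillation is expensive to reproduce at other slopes.

**Lemma 7.** *Fix $\delta,\zeta>0$, and take $\gamma\in(0,1)$ with $\gamma(1+r/4)<\zeta$. Let $m=\omega^{D-\gamma}$. There is a set $\mathcal T\subset\mathcal S_m$ with $\Pi(\mathcal T^c)\le\exp(-\omega^{D-\zeta})$ on which*
$$|\theta^{(1)}-\theta_*^{(1)}|\ge\delta\quad\Longrightarrow\quad d_H(p,p_0)\ge cA .$$

*Proof.* Put $\sigma_0=\omega^{-1+\gamma/4}$, and call a component *narrow* if one of its scales is at most $\sigma_0$. Let $\mathcal T$ be the part of $\mathcal S_m$ on which $I$ contains at most
$$N_0=J\omega^{-r}=\omega^{d+1-\gamma}L^{d+2}$$
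narrow components. If $r=0$, this is no restriction. If $r>0$, independence of the atoms from $I$ gives
$$\Pi(\mathcal S_m\setminus\mathcal T)\le\big(CJe^{-c\sigma_0^{-r}}\big)^{N_0}\le\exp(-c\,\omega^{D-\gamma-r\gamma/4}).$$
This proves the bound on $\Pi(\mathcal T^c)$.

Let $p^I$ be the sub-probability density with weights $w_j^I$. We construct $\chi(\tilde y,x)\in[0,1]$ such that:

- (i) $|\partial_{\tilde y}^q\chi|\le C_q\sigma_0^{-q}$ for every $q$;
- (ii) $\iint\chi\,\phi(\tilde y-\rho x_1)\,d\tilde y\,dx\ge c$;
- (iii) $\iint\chi\cos(\omega\tilde y)\,p^I\,dy\,dx$ is negligible.

These properties suffice. Indeed $\omega\sigma_0$ is a positive power of $n$. So (i), (10), the identity $2\cos^2s=1+\cos2s$ and repeated integration by parts give
$$\iint\chi\cos(\omega\tilde y)\,p_0=\frac A2\iint\chi\,\phi(\tilde y-\rho x_1)+\text{negligible}.$$
By (ii), (iii) and Lemma 5, the $L^1$ distance between $p$ and $p_0$ is then at least $cA$. The Hellinger distance is at least half the $L^1$ distance.

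*Case 1: $\sqrt\varphi\le\omega^{1-\gamma/(2d)}$.* Let $\chi$ be a fixed nonzero smooth function of $x_1$ with compact support in $(0,1)$. Properties (i) and (ii) are clear.

Put $\varrho=1/\{10L(1+\sqrt\varphi)\}$, and let $z$ be complex with $|z-x|\le\varrho$. If $\sqrt\varphi|x-\Gamma_j|\le L$, then $|u_j(z)-u_j(x)|\le u_j(x)/2$. Otherwise both $|u_j(z)|$ and $u_j(x)$ are at most $e^{-L^2/2}$. Thus
$$|u_j(z)|\le\tfrac32u_j(x)+e^{-L^2/2},\qquad|1-u_j(z)|\le1-\tfrac12u_j(x)+2e^{-L^2/2}.$$
The stick-breaking weights generated by the $u_j(x)/2$ sum to at most one, and $|I|\le J$. Hence $\sum_{j\in I}|w_j^I(z)|\le C$. Cauchy's formula gives
$$\sum_{j\in I}|\partial_{x_1}^qw_j^I(x)|\le C_q\varrho^{-q}.$$

The integral in (iii) is the real part of
$$\sum_{j\in I}\Big(\int e^{i\omega s}f_2(s;\xi_j)\,ds\Big)\int_{\mathcal X}\chi(x_1)\,w_j^I(x)\,e^{i\omega\{h(x,\theta)-h(x,\theta_*)\}}\,dx .$$
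The first factor has modulus at most one. The phase is linear in $x_1$, with frequency at least $\delta\omega$ in absolute value. After $q$ integrations by parts in $x_1$, the sum is at most $C_q(\delta\omega\varrho)^{-q}$. Since $\omega\varrho\ge\omega^{\gamma/(2d)}/(20L)$, property (iii) follows.

*Case 2: $\sqrt\varphi>\omega^{1-\gamma/(2d)}$.* For each $x$, consider the narrow components $j\in I$ with $|x-\Gamma_j|\le L/\sqrt\varphi$. Let $\mathcal Z(x)$ be the set of $\tilde y$ within $L\sigma_0$ of one of their two means, expressed in the coordinate $\tilde y$. Define $\chi(\cdot,x)$ by convolving the indicator of $\{\operatorname{dist}(\cdot,\mathcal Z(x))>\sigma_0\}$ with a fixed smooth density rescaled to $[-\sigma_0,\sigma_0]$.

Then (i) holds, and $\chi$ vanishes on $\mathcal Z(x)$. The set $\{\chi\ne1\}$ has Lebesgue measure at most
$$CN_0(L/\sqrt\varphi)^dL\sigma_0\le L^C\omega^{-\gamma/4}\to0,$$
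which gives (ii).

For (iii), consider each normal density in $p^I(\cdot|x)$. If its scale exceeds $\sigma_0$, integration by parts in $\tilde y$ bounds its integral against $\chi\cos\omega\tilde y$ by $C_q(\omega\sigma_0)^{-q}$. Otherwise, either its weight at $x$ is at most $e^{-L^2}$, or its mass outside $\mathcal Z(x)$ is negligible. Summing these contributions proves (iii). ∎

*Proof.* (Theorem 4)

*Part (a).* Take $\nu=1/(2\beta+D)$. We bound $\int\Lambda_n\,d\Pi$ from below using parameters near $\theta_*$.

Let $s(x)\in[-\rho,2\rho]$ be smooth on $\mathbb R^d$, with bounded derivatives, and equal to $\rho x_1$ on $\mathcal X_1$. Put
$$f_1(\tilde y,x)=\phi(\tilde y-s)\Big\{1+\sum_{j\le k}A_jc_{\omega_j}(\tilde y-s,s)\Big\},$$
$$f_*=f_1-(2\rho+s)\,\phi_{1/2}(\tilde y-1)-2\rho\,\phi_{1/2}(\tilde y+1).$$
On $\mathcal X$, the function $f_1$ is the true density of $\tilde y$ up to a negligible $L^1$ error. It has mean $s$, so $f_*$ has mean zero. If $\rho$ is small enough, then $f_*\ge\phi(\tilde y-s)/4$.

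The $k$th oscillation is $\cos\omega\tilde y$, apart from a correction whose derivatives of any fixed order are negligible. For $|\tilde y|\le E+1$ and fixed orders of differentiation we therefore have
$$|\partial_{\tilde y}^{\,i}\partial_x^{\,l}f_*|\le\omega^iL^Cf_* .$$
For a small $\gamma_1>0$, put $\tau=n^{-2\gamma_1}$ and $\sigma=\tau/\omega$. Taylor's theorem, to a sufficiently high fixed order, gives (3) on $|u|\le n^{\gamma_1}$ with $\eta=n^{-5}$. By Lemma 2, $f_*$ is within $Cn^{-5}$ in $L^1$ of a finite mixture with at most $\sigma^{-1}\tau^{-d}L^C$ components.

Let $R=n^{1/(1+\kappa)}$, $\xi_+=(R,1,\frac12,\frac12)$ and $\xi_-=(1,R,\frac12,\frac12)$. Apply Lemma 1 separately with $\mathcal A=\{-R,1\}$ and $\mathcal A=\{-1,R\}$. Since $s$ is linear on $\mathcal X_1$, this represents $(2\rho+s)f_2(\cdot;\xi_+)$ and $2\rho f_2(\cdot;\xi_-)$ on $\mathcal X$, up to negligible errors, with at most $\tau^{-d}L^C$ components each. The sum
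$$f_*+(2\rho+s)f_2(\cdot;\xi_+)+2\rho f_2(\cdot;\xi_-)$$
is a probability density, and it is at least $(1-1/R)f_1$.

Apply Theorem 2 at $\theta_*$ to the sum of the three finite mixtures. On the resulting set $B$,
$$\iint\{(1-1/R)p_0-p\}_+\,dy\,dx\le Cn^{-5}.$$
Hence $d_H^2(p,p_0)\le C/R$ and $P_0(p<p_0/2)\le Cn^{-5}$. Lemma 4, with $\eta^2=C/R+L/n$, shows that eventually
$$-\log\int\Lambda_n\,d\Pi\le L^C\big\{\tau^{-d-1}+\sigma^{-1-r}\tau^{-d}+\tau^{-d}R^\kappa+n/R\big\}.$$

As $\gamma_1\downarrow0$, the largest exponent of $n$ on the right tends to $\max\{\nu(1+r),\,\kappa/(1+\kappa)\}$. The first number is below $\nu D$ because $d\ge1$. The second is below $\nu D$ exactly when $2\beta\kappa<D$. We can therefore fix $\gamma_1$ and $\zeta\in(0,1/2)$ such that eventually
$$\int\Lambda_n\,d\Pi\ge\exp(-\omega^{D-2\zeta}).\tag{11}$$

Apply Lemma 7 with this $\zeta$. Since $nA^2=\omega^D/\log^2\omega$, part 3 of Lemma 5 applies with $\eta=cA$. Together with (6), it gives eventually
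$$\int_{|\theta^{(1)}-\theta_*^{(1)}|\ge\delta}\Lambda_n\,d\Pi\le n^2\exp(-\omega^{D-\zeta})+\exp(-c\,\omega^D/\log^2\omega).$$
Dividing by (11) proves (a).

*Part (b).* Choose $\nu\in(1/(2\beta+D),\,1/D)$ with $\nu\beta<\beta'/(2\beta+D)$. Then choose $\zeta>0$ with $\nu(D-\zeta)>D/(2\beta+D)$. By (6) and (8), the set $\mathcal T$ of Lemma 7 has posterior probability tending to one along $n_k$. By Theorem 3(b), so does the set $\{|\theta^{(1)}-\theta_*^{(1)}|\ge\rho/2\}$. On their intersection,
$$d_H(p,p_0)\ge cA>n^{-\beta'/(2\beta+D)} .\qquad∎$$
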